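\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp first-order retrieval threshold for mixed Hebbian networks\\ at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixed Hebbian network stores Boolean and Gaussian patterns in the same synapses. Under the assumption of replica symmetry, its Boolean patterns are known to be retrieved up to a critical load, where a first-order transition occurs. The exact free energy of the Hopfield model has recently been identified, but the phase diagram encoded in that formula has remained undetermined.
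\newline
We prove, with no ansatz and for any proportion of the two kinds of patterns, that at every temperature $0<T<1$ there is a single critical value of the total load. Below it, a Gibbs sample has a macroscopic overlap with exactly one pattern, which is Boolean. Above it, no pattern is retrieved. The transition is of first order along the whole critical line: the Mattis magnetization jumps and the free energy has a corner. The standard Hopfield network is included as a special case. The proof rests on two convexity properties of the Parisi equation, which allow us to compare the competing phases without knowing their Parisi measures.
\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of neural networks is built on two models, the Hopfield network for retrieval \cite{Hopfield} and the Restricted Boltzmann Machine for learning. Integrating out the hidden layer of the second gives the first, with the weights turned into patterns \cite{BBSC}. Learnt weights are real numbers, whereas the classical patterns are binary, so one is led to networks that store both.

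Such {\em mixed} networks were studied by Agliari, Barra, Longo and Tantari \cite{ABLT}. Their main theorem gives the free energy of $N$ neurons with $\alpha N$ Gaussian and $O(\ln N)$ Boolean patterns, assuming replica symmetry. From it they infer a retrieval region bounded by the first-order line of Amit, Gutfreund and Sompolinsky \cite{AGS}. They also conjecture that, when both loads are extensive, only their sum matters. However, the phase that competes with retrieval is a spin glass, in which replica symmetry is not expected to hold.

For a long time, rigorous results on equilibrium retrieval were confined to small loads \cite{BGP,BG,Tala}. Recently Barra and Durante \cite{BD} proved that the Hopfield free energy has a thermodynamic limit, and Camilli, Contucci and Mingione \cite{CCM} announced a formula for Gaussian patterns. The work closest to ours is that of Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali}, who proved a Parisi formula for both Boolean and Gaussian patterns. They showed that one condensed pattern suffices in this formula. They also showed that the Boolean and Gaussian free energies agree for $T\ge1$ and differ at small load and low temperature.

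These results do not determine the phase diagram. In \cite{Ali} it is left as an expectation that the two free energies differ exactly when a pattern is retrieved, that at most one pattern is retrieved, and that two maximizers coexist at the transition for small load. Alessandrelli and Fachechi \cite{AF} solved the formula numerically, and their comparison with the replica symmetric line carries the proviso that the retrieval and spin-glass branches cross only once.

Here we prove that the branches cross exactly once at each temperature $0<T<1$, that they do so transversally, and that the magnetization jumps at the crossing. We then transfer this picture to the Gibbs measure of an arbitrary mixed network. The resulting statement, Theorem \ref{main}, removes the replica symmetric assumption from \cite{ABLT}, allows any number $k\geq 1$ of Boolean patterns, and shows that retrieval fails above the threshold. The formula of \cite{Ali} is our starting point, and its extension to mixed networks follows their method. The main new content is the uniqueness and the order of the transition.

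Throughout, retrieval is meant at equilibrium, as in \cite{ABLT}. The line we study is therefore the one on which retrieval states cease to dominate the Gibbs measure. It is not the spinodal, which ends near $\alpha=0.138$.

\subsection{Hopfield networks and Boltzmann machines beyond replica symmetry}

Take $N$ neurons $\sigma_i=\pm1$ and $n$ patterns $\xi^\mu\in\R^N$, with Mattis magnetizations $m_\mu(\sigma)=N^{-1}\sum_i\xi^\mu_i\sigma_i$. At fast noise $\beta=1/T$, the Hopfield weight is the marginal of a Boltzmann machine with standard Gaussian hidden units $z_\mu$:
\[
\exp\Big\{\frac{\beta N}{2}\sum_\mu m_\mu^2\Big\}=\E_z\exp\Big\{\sqrt{\frac\beta N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu\Big\}.
\]
The order parameters below describe the hidden layer. The number $P$ stands for its self-overlap $\beta|z|^2/N$, and $\zeta$ for the distribution of the overlap $\beta z\cdot z'/N$ of two replicas. The letter $G$ always denotes an independent standard Gaussian variable.

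\begin{defi}
For $P>0$, let $\cZ_P$ be the set of distribution functions of probability measures $d\zeta$ with compact support in $[0,P)$. For $\zeta\in\cZ_P$, let $\Phi$ solve the Parisi equation
\begin{equation}\label{pde}
\Phi_t+\tfrac12\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0,\qquad \Phi(P,x)=\ln2\cosh x .
\end{equation}
We set $u=\Phi_x$, $L(t)=\int_t^P\zeta$, $\bar t=\int_0^P(1-\zeta)$, and
\begin{equation}\label{Lambda}
\Lambda=\ln\frac{P}{\alpha\beta}+\int_0^P\Big(\frac1{L(t)}-\frac1{P-t}\Big)dt
=\ln\frac{L(0)}{\alpha\beta}+\int_0^P\frac{1-\zeta(t)}{L(t)}\,dt .
\end{equation}
The two expressions agree because $L'=-\zeta$.
\end{defi}

\begin{defi}
For $\alpha,\beta>0$ and an integrable random field $Y$, we define
\[
\cP(Y,P,\zeta)=\E\,\Phi(0,Y)-\frac P{2\beta}+\frac\alpha2(1+\Lambda),\qquad
W(Y,P)=\inf_{\zeta\in\cZ_P}\cP(Y,P,\zeta),\qquad F(Y)=\sup_{P>0}W(Y,P).
\]
\end{defi}

The next result is Theorem 1.3 of \cite{Ali}. To match the notation there, put $P=\alpha\beta r^2$, rescale time by $P$ and add $\ln 2$.

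\begin{theorem}[\cite{Ali}]\label{input}
Let the patterns have i.i.d.\ standard Gaussian entries, with $n/N\to\alpha$. Let $Y$ be a finite linear combination of independent uniform signs, and let $Y_i$ be i.i.d.\ copies of $Y$, independent of the patterns. Then
\[
\lim_{N\to\infty}\frac1N\E\ln\sum_\sigma\exp\Big\{\frac{\beta N}2\sum_\mu m_\mu^2+\sum_iY_i\sigma_i\Big\}=F(Y).
\]
\end{theorem}

Both sides change by at most $\E|Y-Y'|$ when $Y$ is replaced by $Y'$. By the central limit theorem, the statement therefore persists when a centered Gaussian variable is added to $Y$.

We also use the following standard facts about \eqref{pde}, see \cite{AC1,AC2,JT1,JT2}. The function $\Phi$ is even in $x$, $|u|<1$, $u_x>0$, and the $x$-derivatives of $u$ are bounded and continuous. The function $\Phi$ and its $x$-derivatives depend continuously on $\zeta\in L^1$, uniformly in $(t,x)$. The stochastic control representation of \cite{AC1} shows that $\Phi(0,x)$ is jointly convex in $(x,\zeta)$. Finally, let $dX_t=\zeta(t)u(t,X_t)dt+dB_t$ with $X_0=Y$, and put $q(t)=\E\,u(t,X_t)^2$. Then $u(t,X_t)$ is a martingale,
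\begin{equation}\label{ito}
q'(t)=\E\,u_x(t,X_t)^2,\qquad \frac d{dt}\E\,u_x(t,X_t)=-\zeta(t)q'(t),
\end{equation}
and the derivative of $\E\,\Phi(0,Y)$ in the direction $\zeta'-\zeta$ is $\frac12\int(\zeta'-\zeta)\,q\,dt$.

\section{Mixed Hebbian networks}

The network stores $n=k+p$ patterns with independent entries. The entries of $\xi^1,\dots,\xi^k$ are uniform signs, and those of the other $p$ patterns are standard Gaussian. The numbers $k$ and $p$ may depend on $N$ in any way, provided that
\begin{equation}\label{load}
k\ge1,\qquad p\ge0,\qquad \frac{k+p}N\to\alpha\in(0,\infty).
\end{equation}
This covers the regime of \cite{ABLT}, the doubly extensive regime of their conjecture, and the standard Hopfield network ($p=0$).

\begin{defi}
The Hamiltonian, partition function, Gibbs measure and free-energy density of the mixed Hebbian network are
\[
H_N=-\frac N2\sum_{\mu=1}^nm_\mu^2,\qquad Z_N=\sum_\sigma e^{-\beta H_N(\sigma)},\qquad
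\omega_N(\sigma)=\frac{e^{-\beta H_N(\sigma)}}{Z_N},\qquad A_N=\frac1N\E\ln Z_N .
\]
\end{defi}

We have kept the self-interactions. Removing them leaves $\omega_N$ unchanged and subtracts $\alpha\beta/2$ from the limit of $A_N$.

\begin{defi}
The limiting free energies of the mixed and of the purely Gaussian network will be
\begin{equation}\label{A}
A(\alpha,\beta)=\max_{m\ge0}\Big\{F(\beta m)-\frac\beta2m^2\Big\},\qquad A^G(\alpha,\beta)=F(0).
\end{equation}
We write $\cM=\cM(\alpha,\beta)$ for the set of maximizers in \eqref{A}. Since $F$ is $1$-Lipschitz, $\cM$ is a nonempty compact subset of $[0,1]$.
\end{defi}

\begin{defi}
For $\delta>0$, let $\Omega_\delta$ be the set of configurations $\sigma$ for which there are a Boolean index $\nu\le k$ and a value $m\in\cM$ such that
\[
\big||m_\nu(\sigma)|-m\big|\le\delta,\qquad |m_\mu(\sigma)|\le\delta\quad\text{for all }\mu\ne\nu .
\]
\end{defi}

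Thus $\Omega_\delta$ is the event that the pure state ansatz holds with precision $\delta$. We shall also need a few explicit quantities. Let $\nn$ be the standard Gaussian density and $\ee(y)=2\int_0^y\nn$.

\begin{defi}
We set $g_*=\sqrt\alpha/(1+\sqrt\alpha)$ and, for $|m|<1$,
\[
I(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m).
\]
For $m\in(0,1)$ and $y=\ee^{-1}(m)$ we set
\[
\gamma(m)=1-\frac{2y\,\nn(y)}m,\qquad
\theta(m)=1-\frac{2I(m)(1-I(m))}{m^2},\qquad
d(m)=m^2+(1-m^2)\ln(1-m^2)-2I(m)^2 .
\]
\end{defi}

\section{Bounds for the mixed Hebbian network's free energy}

We want to show that the advantage $A-A^G$ of the Boolean patterns decreases with the load. Since $\partial_\alpha\cP=\Lambda/2$, this amounts to showing that $\Lambda$ is smaller in a retrieval state than in the state with $m=0$.

The comparison goes through one number, the gap $g=1-\beta\chi$, where $\chi$ is the local susceptibility. At the replica symmetric level it is the familiar denominator $1-\beta(1-\bar q)$. We first show that every solution has $g\ge g_*$. We then show that a retrieval state has $g>\frac\pi2g_*$, because otherwise a Gaussian field would do better than the Boolean one. Finally, we bound $\Lambda$ from below at $m=0$. This last bound loses a factor $2/\pi$, which the previous step compensates.

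We start from the self-consistency equations. The first-order conditions are derived as for the Sherrington--Kirkpatrick model \cite{AC2,JT2}.

\begin{proposition}\label{self}
Let $Y$ be integrable. The infimum defining $W(Y,P)$ is attained at a unique $\zeta$, and the supremum defining $F(Y)$ is attained. Call such an optimal pair $(P,\zeta)$ a {\em solution} for $Y$, and put
\[
\chi=\E\,u_x(0,Y),\qquad g=1-\beta\chi .
\]
Then every solution satisfies $g\ge g_*$ and
\begin{equation}\label{twosided}
-\ln g+\frac{g\,\bar t}{\alpha\beta}\;\le\;\Lambda\;\le\;-\ln g+1+\frac{\beta-1}g .
\end{equation}
\end{proposition}

\begin{proof}
{\em Existence.} Put $Q(t)=\alpha\int_0^tL^{-2}$. By \eqref{Lambda}, $\cP$ is strictly convex in $\zeta$, and its derivative in the direction $\zeta'-\zeta$ is
\begin{equation}\label{dir}
\frac12\int_0^P(\zeta'-\zeta)(q-Q)\,dt .
\end{equation}
Since $L(t)\le P-t$, we have $Q\ge1\ge q$ for $t\ge t^\circ:=P^2/(\alpha+P)$, whatever $\zeta$ is. By \eqref{dir}, raising $\zeta$ to $1$ on $[t^\circ,P]$ does not increase $\cP$. We may thus minimize over the compact set of probability measures on $[0,t^\circ]$, and there is a unique minimizer.

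The trial function $\zeta=\mathbf 1_{[(1-\tau)P,P]}$, with $0<\tau\le1$, gives
\begin{equation}\label{trial}
W(Y,P)\le\E\ln2\cosh(Y+\sqrt PG)+\frac{\tau P}2-\frac P{2\beta}+\frac\alpha2\Big(\frac1\tau+\ln\frac{\tau P}{\alpha\beta}\Big).
\end{equation}
For $\tau<1/\beta$ this tends to $-\infty$ as $P\to0$ and as $P\to\infty$. Near any given $P$, the minimization takes place over a fixed compact set of measures, and the minimizer is unique. By Danskin's theorem \cite{Danskin}, $W$ is $C^1$ in $P$, and its derivative is that of $\cP$ with the minimizing measure $d\zeta$ held fixed. In particular the supremum over $P$ is attained.

{\em Stationarity in $\zeta$.} Let $\Gamma(t)=\int_0^t(q-Q)$, which is $C^2$ on $[0,P)$. Integrating by parts in \eqref{dir}, we see that every point of the support of $d\zeta$ maximizes $\Gamma$. Hence
\begin{equation}\label{foc}
q=Q\quad\text{and}\quad q'\le Q'\qquad\text{on the support of }d\zeta .
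\end{equation}
This is also true if the point is $t=0$, because $\Gamma'(0)=q(0)\ge0$ then forces $\Gamma'(0)=0$.

Let $t_0\le t_1$ be the extreme points of the support. As $\zeta=0$ before $t_0$, equations \eqref{ito} and \eqref{foc} give
\begin{equation}\label{stab}
\chi^2=\big(\E\,u_x(t_0,X_{t_0})\big)^2\le q'(t_0)\le\frac{\alpha}{L(0)^2}.
\end{equation}
At time $t_1$ we have $u=\tanh$, so that $\E\,u_x(t_1,X_{t_1})=1-q(t_1)$. Using \eqref{ito} again,
\begin{equation}\label{chi}
\chi=1-q(t_1)+\int_0^{t_1}\zeta\,dq=1-\int q\,d\zeta=1-\int Q\,d\zeta .
\end{equation}
Similarly, $(\alpha/L)'=\zeta Q'$ gives $\alpha/L(t_1)-\alpha/L(0)=Q(t_1)-\int Q\,d\zeta$.

{\em Stationarity in $P$.} With $d\zeta$ fixed we have $\partial_P\Phi=\frac12$ and $\partial_PL=1$, while $\Lambda=\int_0^{t_1}dt/L+\ln(L(t_1)/\alpha\beta)$. Therefore
\[
0=2\,\partial_P\cP=1-\frac1\beta+\frac\alpha{L(t_1)}-Q(t_1)=\chi+\frac\alpha{L(0)}-\frac1\beta .
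\]
This says that $L(0)=\alpha\beta/g$ with $g>0$. Inserting it in \eqref{stab} gives $1-g\le g/\sqrt\alpha$, that is, $g\ge g_*$.

{\em Bounds on $\Lambda$.} We now have $\Lambda=-\ln g+\int(1-\zeta)dt/L$. The lower bound in \eqref{twosided} follows from $L\le L(0)$. For the upper bound, we use $dt/L=L\,dQ/\alpha$ and \eqref{chi}:
\[
\int_0^{P}\frac{1-\zeta}L\,dt\le\frac{L(0)}\alpha\int_0^{t_1}(1-\zeta)\,dQ=\frac\beta g\int Q\,d\zeta=\frac{\beta(1-\chi)}g=1+\frac{\beta-1}g. \qedhere
\]
\end{proof}

The same use of Danskin's theorem shows that $W$ is jointly $C^1$ in $P,\alpha,\beta$ and in the parameter of the field, when $Y=h$ or $Y=\sqrt sG$. By \eqref{trial}, the maximizing values of $P$ stay locally in a compact subset of $(0,\infty)$. Consequently, the maximum of $W$ over $P$ is continuous and has one-sided derivatives in each parameter. Each of these is the derivative of $\cP$ at some solution, and the right derivative is at least the left one. The same holds if we also maximize $W(\beta m,P)-\beta m^2/2$ over $m$ in a compact interval.

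\begin{corollary}\label{gauss}
With $b=\beta(1+\sqrt\alpha)$, we have $F(\sqrt sG)\le F(0)+s/(2b)$ for all $s\ge0$.
\end{corollary}

\begin{proof}
By Gaussian integration by parts, the right derivative in $s$ equals $\chi/2$ at some solution. Moreover $\chi\le(1-g_*)/\beta=1/b$.
\end{proof}

The factor $1+\sqrt\alpha$ is the threshold of Baik, Ben Arous and P\'ech\'e \cite{BBP} for a spike to leave the spectrum of a Wishart matrix. A Gaussian pattern has weight $1$, so it falls short of condensing by a definite margin.

The next proposition constrains the response $u$, uniformly over all Parisi measures. It is proved in Appendix \ref{appshape}. Monotonicity properties of $u$ in $x$ have been used before \cite{Panchenko,AC1,Ali}. The comparison below is in the sense of van Zwet's convex ordering \cite{vZ}.

\begin{proposition}\label{shape}
For every $P>0$ and $\zeta\in\cZ_P$, the following hold on $x\ge0$:
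\begin{enumerate}
\item[(a)] $\artanh u(0,x)$ is convex;
\item[(b)] $\ee^{-1}(u(0,x))$ is concave;
\item[(c)] $\E\tanh(x+\sqrt{\bar t}\,G)\le u(0,x)\le\tanh x$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cons}
Let $\varphi=\Phi(0,\cdot)$ and $\varphi^*(m)=\sup_x\{mx-\varphi(x)\}$. Then $\varphi^*(m)$ is a concave increasing function of $I(m)$, and
\begin{equation}\label{elastic}
\frac{x\varphi''(x)}{\varphi'(x)}\le1-\gamma(\varphi'(x))<1\qquad(x>0).
\end{equation}
In particular, $\varphi(\sqrt x)$ is strictly concave.
\end{corollary}

\begin{proof}
By (c), $\varphi'$ is a bijection from $\R$ onto $(-1,1)$. At $m=\varphi'(x)>0$ we have $d\varphi^*/dI=x/\artanh\varphi'(x)$. This ratio is positive, and it is nonincreasing by (a).

Next write $\varphi'=\ee(y)$. By (b) we have $xy'\le y$, so $x\varphi''=2\nn(y)\,xy'\le2y\,\nn(y)$. This is \eqref{elastic}, since $2y\,\nn(y)<\ee(y)$. It follows that $\varphi'(x)/x$ is strictly decreasing, which is the last claim.
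\end{proof}

We need one inequality between explicit functions, proved in Appendix \ref{appineq}.

\begin{proposition}\label{ineq}
On $(0,1)$ the function $d$ is positive and increasing, $\theta(m)\le m^2$, and $\theta(m)\le\frac2\pi\gamma(m)-d(m)$.
\end{proposition}

We can now describe the retrieval states.

\begin{proposition}\label{retr}
Suppose that $m\in\cM$ is positive, and let $(P,\zeta)$ be a solution for $Y=\beta m$. Then
\begin{equation}\label{retrb}
m\le\tanh(\beta m),\qquad \sqrt\alpha\le\frac\pi2-1,\qquad m^2\ge g_*,\qquad \frac{g_*}g\le\frac2\pi-d(m).
\end{equation}
\end{proposition}

\begin{proof}
Let $h=\beta m$. Stationarity in $h$ gives $m=u(0,h)$, so the first claim follows from Proposition \ref{shape}(c). It also gives $\beta\chi=h\,u_x(0,h)/u(0,h)$. Hence, by \eqref{elastic},
\begin{equation}\label{ggamma}
g\ge\gamma(m).
\end{equation}

We next replace the Boolean field by a Gaussian one. The function $x\mapsto W(x,P)$ is convex, being a partial infimum of a jointly convex function, and its slope at $h$ is $m$. Take any $\zeta'\in\cZ_P$, let $\varphi$ be the corresponding $\Phi(0,\cdot)$, and write $\cP(Y,P,\zeta')=\E\varphi(Y)+\kappa$, where $\kappa$ does not depend on $Y$. Then
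\[
A-\frac\beta2m^2=W(h,P)-hm=\min_x\{W(x,P)-xm\}\le\kappa-\varphi^*(m).
\]
Let $f:\R\to(-1,1)$ satisfy $\E I(f(G))\le I(m)$ and $\rho:=\E\,Gf(G)>0$. By Corollary \ref{cons} and Jensen's inequality, $\E\varphi^*(f(G))\le\varphi^*(m)$. Hence, for $s\ge0$,
\[
\cP(\sqrt sG,P,\zeta')\ge\sqrt s\,\rho-\E\varphi^*(f(G))+\kappa\ge\sqrt s\,\rho+A-\frac\beta2m^2 .
\]
The right side does not depend on $\zeta'$, so it is a lower bound for $F(\sqrt sG)$. We apply Corollary \ref{gauss} with $\sqrt s=b\rho$ and use $A\ge F(0)$. This gives $b\rho^2\le\beta m^2$, that is,
\begin{equation}\label{rho}
g_*\le1-\rho^2/m^2 .
\end{equation}

The choice $f(G)=m\,\mathrm{sign}(G)$ has $\rho^2=2m^2/\pi$, and proves the second claim.

For the remaining claims take $f(G)=\tanh(\lambda G)$. The function $J(\lambda)=\E I(\tanh\lambda G)$ increases continuously from $0$ to $\ln2$, so we can choose $\lambda$ with $J=I(m)$. As functions of $\lambda$, $J$ and $\rho$ are increasing and satisfy $dJ=\lambda\,d\rho$. Moreover,
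\[
\rho=\lambda\,\E\sech^2(\lambda G)\ge\lambda\,\E e^{-\lambda^2G^2}=\frac\lambda{\sqrt{1+2\lambda^2}} .
\]
While $\rho^2<\frac12$, this gives $\lambda\le\rho/\sqrt{1-2\rho^2}$. Integrating, we get $2J\le1-\sqrt{1-2\rho^2}$, and so $\rho^2\ge2J(1-J)$. The last inequality is trivial when $\rho^2\ge\frac12$.

Thus \eqref{rho} yields $g_*\le\theta(m)$. By Proposition \ref{ineq}, $g_*\le m^2$. By the same proposition, \eqref{ggamma} and $\gamma\le1$,
\[
\frac{g_*}g\le\frac{\theta(m)}{\gamma(m)}\le\frac2\pi-d(m). \qedhere
\]
\end{proof}

We turn to the phase without retrieval.

\begin{proposition}\label{glass}
For $\beta\ge1$, every solution for $Y=0$ satisfies
\[
\Lambda\ge-\ln g_*+1+\ln\frac2\pi+\frac2\pi\,\frac{\beta-1}{g_*}.
\]
\end{proposition}

\begin{proof}
Let $S=\E\sech^2(\sqrt{\bar t}\,G)$. Differentiating the lower bound of Proposition \ref{shape}(c) at $x=0$ gives $S\le\chi\le1/b$.

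Put $V=|G|$ and $f=\tanh(\sqrt{\bar t}\,V)$. Then $f$ is increasing in $V$ and $f/V$ is decreasing. Chebyshev's correlation inequality, under the law of $V$ weighted by $V$, gives $\E f^2\,\E V\le\E[Vf]\,\E f$. Under the unweighted law it gives $\E f\,\E V\le\E[Vf]$. Together these give $(\E[Vf])^2\ge\frac2\pi\E f^2$. Since $\E[Vf]=\sqrt{\bar t}\,S$ and $\E f^2=1-S$, we obtain
\[
\bar t\ge\frac2\pi\,\frac{1-S}{S^2}\ge\frac2\pi\,b(b-1).
\]

Now let $y=g/g_*\ge1$, and note that $g_*b(b-1)/(\alpha\beta)=1+(\beta-1)/g_*$. The lower bound in \eqref{twosided} becomes
\[
\Lambda\ge-\ln g_*-\ln y+\frac2\pi y\Big(1+\frac{\beta-1}{g_*}\Big).
\]
We conclude using $y\ge1$ and $\frac2\pi y-\ln y\ge1+\ln\frac2\pi$.
\end{proof}

\begin{corollary}\label{slopes}
Suppose that $m\in\cM$ is positive. Let $\Lambda_1$ be the value of $\Lambda$ at any solution for $Y=\beta m$, and $\Lambda_0$ its value at any solution for $Y=0$. Then $\beta>1$ and
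\[
\Lambda_0-\Lambda_1\ge(\beta-1)\,d(\sqrt{g_*})>0 .
\]
\end{corollary}

\begin{proof}
The inequality $0<m\le\tanh(\beta m)$ forces $\beta>1$. Let $g$ be the gap of the retrieval solution. By Proposition \ref{glass} and the upper bound in \eqref{twosided},
\[
\Lambda_0-\Lambda_1\ge\ln\frac{2g}{\pi g_*}+\frac{\beta-1}{g_*}\Big(\frac2\pi-\frac{g_*}g\Big).
\]
By \eqref{retrb}, the logarithm is positive and the bracket is at least $d(m)\ge d(\sqrt{g_*})$. Finally, $g_*<1$.
\end{proof}

It remains to connect the variational problem with the network. This is done in Appendix \ref{appgibbs}, by adapting the reduction of \cite{Ali} so that it also controls the Gibbs measure.

\begin{proposition}\label{gibbs}
Under \eqref{load}, $A_N\to A(\alpha,\beta)$. For each $\delta>0$ there is $c>0$ such that $\E\,\omega_N(\Omega_\delta)\ge1-e^{-cN}$ for all large $N$.
\end{proposition}

We can now state the main theorem.

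\begin{theorem}\label{main}
There is a continuous function $\alpha_c(\beta)$, which vanishes for $\beta\le1$ and satisfies $0<\alpha_c(\beta)\le(\pi/2-1)^2$ for $\beta>1$, such that the following holds for every mixed Hebbian network obeying \eqref{load}.
\begin{enumerate}
\item[(i)] The free energy $A_N$ converges to $A(\alpha,\beta)$, which depends on $k$ and $p$ only through the total load.
\item[(ii)] If $\alpha<\alpha_c(\beta)$, then $A>A^G$ and every $m\in\cM$ satisfies
\[
m^2\ge\frac{\sqrt\alpha}{1+\sqrt\alpha}.
\]
For each $\delta>0$, $\E\,\omega_N(\Omega_\delta)\to1$ exponentially fast. Thus a Gibbs sample retrieves exactly one pattern, and this pattern is Boolean.
\item[(iii)] If $\alpha>\alpha_c(\beta)$, then $A=A^G$ and $\cM=\{0\}$. For each $\delta>0$, $\E\,\omega_N(\max_\mu|m_\mu|>\delta)\to0$ exponentially fast.
\item[(iv)] For every $\beta>1$ the transition is of first order. At $\alpha=\alpha_c(\beta)$, the set $\cM$ contains $0$ and a point of $[\sqrt{g_*},1)$, and no point of $(0,\sqrt{g_*})$. The difference $A-A^G$ is strictly decreasing on $(0,\alpha_c]$, and at $\alpha_c$
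\[
\partial_\alpha^+A-\partial_\alpha^-A\ge\frac{\beta-1}2\,d(\sqrt{g_*})>0 .
\]
\item[(v)] As $\beta\to\infty$, $\alpha_c(\beta)$ converges to a limit $\alpha_c(\infty)\ge(\pi-2)^2/(8\pi)$. The limiting ground-state energy per neuron is strictly lower than that of the Gaussian network for $\alpha<\alpha_c(\infty)$, and equal to it for $\alpha>\alpha_c(\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) and the claims about $\omega_N$ follow from Proposition \ref{gibbs} once $\cM$ has been described. For $\beta\le1$, Proposition \ref{retr} gives $\cM=\{0\}$. We therefore fix $\beta>1$ and set
\[
\alpha_c=\sup\{\alpha:\cM(\alpha,\beta)\ne\{0\}\}.
\]
By \eqref{retrb}, $\alpha_c\le(\pi/2-1)^2$.

{\em Retrieval at small load.} Theorem \ref{input} gives $F(h)\ge\ln2\cosh h$, since the patterns only increase the Boltzmann weights. On the other hand, \eqref{trial} with $\tau=\sqrt\alpha$, together with $\ln x\le x$, gives
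\[
\limsup_{\alpha\to0}A^G\le\max_{P\ge0}\Big\{\E\ln2\cosh(\sqrt PG)-\frac P{2\beta}\Big\}<\max_{h\ge0}\Big\{\ln2\cosh h-\frac{h^2}{2\beta}\Big\}.
\]
The last inequality holds because $\ln\cosh\sqrt x$ is strictly concave and the maximum on the right exceeds $\ln2$. So $A>A^G$ for small $\alpha$, and $\alpha_c>0$.

{\em A single crossing.} Fix any $\alpha_1>0$, let $m_1^2$ be the value of $g_*$ at $\alpha_1$, and define, for $\alpha\ge\alpha_1$,
\[
R(\alpha)=\max_{m_1\le m\le1}\Big\{F(\beta m)-\frac\beta2m^2\Big\}-F(0).
\]
By \eqref{retrb}, $\cM$ does not meet $(0,m_1)$. Therefore $A-A^G=\max(R,0)$. Moreover, $\cM$ contains a positive point if and only if $R\ge0$, and it contains $0$ if and only if $R\le0$.

The function $R$ is continuous. Wherever $R\ge0$, the maximizers defining it belong to $\cM$, and each one-sided derivative of $R$ has the form $\frac12(\Lambda_1-\Lambda_0)$. Corollary \ref{slopes} then gives
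\begin{equation}\label{slope}
\partial_\alpha^\pm R\le-\frac{\beta-1}2\,d(\sqrt{g_*})<0\qquad\text{wherever }R\ge0 .
\end{equation}
Suppose that $R(\alpha)\ge0$ at some $\alpha>\alpha_1$. By \eqref{slope}, $R$ is positive just to the left of $\alpha$, and it keeps increasing as we move to the left. Hence $R$ is positive and strictly decreasing on all of $[\alpha_1,\alpha)$.

Taking $\alpha_1<\alpha_c$ arbitrarily small, we conclude that $R>0$ below $\alpha_c$, that $R<0$ above $\alpha_c$, and that $R(\alpha_c)=0$. With \eqref{retrb}, this proves (ii), (iii) and the description of $\cM$ in (iv). At $\alpha_c$ we have $\partial_\alpha^+A=\partial_\alpha^+A^G\ge\partial_\alpha^-A^G$ and $\partial_\alpha^-A=\partial_\alpha^-A^G+\partial^-_\alpha R$. So \eqref{slope} gives the corner.

{\em Continuity.} The function $R$ is jointly continuous in $(\alpha,\beta)$ and changes sign strictly at $\alpha_c$. Hence $\alpha_c$ is continuous on $(1,\infty)$. As $\beta\downarrow1$, the inequality $m\le\tanh(\beta m)$ forces $m\to0$. Then $g_*\le m^2$ forces $\alpha_c\to0$.

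{\em Zero temperature.} We have $0\le A_N/\beta+N^{-1}\E\min H_N\le\ln2/\beta$, and likewise for the Gaussian network. So $A/\beta$ and $A^G/\beta$ converge to minus the limiting ground-state energies. The function $\Delta=\lim_{\beta\to\infty}(A-A^G)/\beta$ is nonincreasing in $\alpha$. Put $\alpha_c(\infty)=\sup\{\alpha:\Delta(\alpha)>0\}$. Proposition 1.6 of \cite{Ali} gives $2\Delta\ge1+\alpha-(\sqrt{2/\pi}+\sqrt\alpha)^2$, which is positive for $\alpha<(\pi-2)^2/(8\pi)$.

If $\alpha<\alpha_c(\infty)$, then $A>A^G$ for all large $\beta$, so that $\alpha_c(\beta)>\alpha$. Now let $\alpha_c(\infty)<\alpha_1<\alpha_2$. If $\alpha_c(\beta)\ge\alpha_2$, then \eqref{slope} shows that $A-A^G\ge\frac12(\beta-1)d(m_1)(\alpha_2-\alpha_1)$ at $\alpha_1$. This is impossible for large $\beta$, because $\Delta(\alpha_1)=0$. This proves (v).
\end{proof}

\begin{remark}
Take $d\zeta$ to be a single atom at $\alpha\beta\bar p$, with $L(0)=\alpha\beta/(1-\beta(1-\bar q))$. Then $\cP(\beta m,P,\zeta)-\beta m^2/2$ becomes
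\[
\E\ln2\cosh\big(\beta m+\sqrt{\alpha\beta\bar p}\,G\big)-\frac\beta2m^2-\frac\alpha2\ln\big(1-\beta(1-\bar q)\big)+\frac{\alpha\beta\bar q}{2(1-\beta(1-\bar q))}-\frac{\alpha\beta}2\bar p(1-\bar q).
\]
Up to the constant $\alpha\beta/2$, this is the functional in the main theorem of \cite{ABLT} for a pure state. Theorem \ref{main} is thus the ansatz-free form of that result and of the conjecture that follows it.
\end{remark}

\begin{remark}
The threshold of every mixed network coincides with that of the standard Hopfield network, as predicted in \cite{ABLT}. It need not coincide with the replica symmetric estimate. At $T=0$, the numerical study \cite{AF} finds that two steps of symmetry breaking move the threshold from about $0.0519$ to about $0.0566$.
\end{remark}

\begin{remark}
Items (ii) and (iii) confirm two expectations of \cite{Ali}: off the critical line, $A>A^G$ is equivalent to retrieval, and at most one pattern is retrieved. Item (iv) gives the coexistence of two maximizers, expected there for small loads, along the entire line. We make no claim about which of the two is replica symmetric.
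\end{remark}

\section{Conclusions}

The replica symmetric theory of mixed Hebbian networks predicts that Boolean patterns can be retrieved from a Gaussian background up to a critical total load, and that retrieval is then lost abruptly. We have proved this at every positive temperature below $T=1$, for any composition of the stored patterns. The free energy formula is that of \cite{Ali}. What we have added is that its two branches meet once and transversally, and that the Gibbs measure follows the dominant branch.

The argument never identifies a Parisi measure. It uses the stationarity conditions, together with the fact that the response of a neuron to a field always lies, in the sense of convex ordering, between a hyperbolic tangent and an error function.

Some questions remain. We have not shown that $\alpha_c$ is monotone in the temperature, nor that the positive maximizer in \eqref{A} is unique. Our numerical bounds on $\alpha_c$ are not sharp.

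\appendix

\section{The shape of the Parisi solution}\label{appshape}

We prove Proposition \ref{shape}. Its statements pass to pointwise limits, so we may assume that $\zeta$ is a nondecreasing step function with values in $[0,1]$. We allow $\zeta\equiv0$. The solution is then smooth on each time step.

We use the maximum principle in the following form, applied on successive steps. Let $f$ be bounded, with $f_t+\frac12f_{xx}+c_1f_x+c_0f\le0$ for $x>0$, where $c_0$ and $c_1$ are bounded. If $f(t,0)=0$ and $f(P,\cdot)\ge0$, then $f\ge0$.

{\em A priori bounds.} Start the diffusion $X$ at $(t,x)$, so that $q(t)=u(t,x)^2$. By \eqref{ito},
\[
u_x(t,x)=\E\,u_x(P,X_P)+\int_t^P\zeta\,dq=1-q(P)+\int_t^P\zeta\,dq .
\]
Since $\zeta(t)\le\zeta\le1$ on $[t,P]$, it follows that
\begin{equation}\label{ux}
\zeta(t)(1-u^2)\le u_x\le1-u^2 .
\end{equation}
The upper bound gives $u\le\tanh x$ for $x\ge0$. The function $w=u_{xx}$ solves $w_t+\frac12w_{xx}+\zeta uw_x+3\zeta u_xw=0$, and $|w|\le2u_x$ at time $P$. By the Feynman--Kac formula,
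\begin{equation}\label{uxx}
|u_{xx}(t,x)|\le2e^{3P}\,\E\,u_x(P,X_P)\le2e^{3P}u_x(t,x).
\end{equation}

{\em A change of variable.} Write $u=\Theta(v)$, where $\Theta$ is either $\tanh$ or $\ee$. In both cases $\Theta''=-2a\Theta'$, with $a(v)=\tanh v$ and $a(v)=v/2$ respectively. Put $j=v_x$ and $l=v_{xx}$. The equation $u_t+\frac12u_{xx}+\zeta uu_x=0$ becomes
\[
v_t+\tfrac12v_{xx}=aj^2-\zeta uj .
\]
We differentiate twice and use $j\,u_{xx}=u_x(l-2aj^2)$. This gives
\begin{equation}\label{leq}
l_t+\tfrac12l_{xx}+(\zeta u-2aj)\,l_x+(3\zeta u_x-5a'j^2-2al)\,l=a''j^4+2\zeta aj^2u_x .
\end{equation}

For $\Theta=\tanh$, \eqref{ux} says that $\zeta\le j\le1$. For $\Theta=\ee$, it gives $j\le(1-\ee(v)^2)/(2\nn(v))\le C/(1+|v|)$. In both cases $j$ and $aj$ are bounded. Since $l=j\,u_{xx}/u_x+2aj^2$, inequality \eqref{uxx} shows that $l$ and $al$ are bounded too. So \eqref{leq} has bounded coefficients. Also $l(t,0)=0$, because $v$ is odd.

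{\em Proof of (a).} For $\Theta=\tanh$ we have $l(P,\cdot)=0$. The right side of \eqref{leq} equals $-2uu_xj^2(j-\zeta)$, which is nonpositive for $x\ge0$. Hence $l\ge0$.

{\em Proof of (b).} For $\Theta=\ee$ the right side of \eqref{leq} equals $\zeta vj^2u_x$, which is nonnegative for $x\ge0$. It thus suffices to check that $l(P,\cdot)\le0$. At time $P$ we have $l=j(vj-2u)$ and $j=(1-u^2)/(2\nn(v))$. We therefore need
\[
\psi(v):=\frac{4\,\ee(v)\nn(v)}v-1+\ee(v)^2\ge0\qquad(v>0).
\]
This holds because $\psi(\infty)=0$ and $\psi'(v)=4\nn(v)\big(2v\,\nn(v)-\ee(v)\big)/v^2\le0$.

{\em Proof of the lower bound in (c).} Let $U(t,x)=\E\tanh(x+\sqrt{s(t)}\,G)$, where $s(t)=\int_t^P(1-\zeta)$. For each fixed $t$, $U(t,\cdot)$ is the function $u(0,\cdot)$ associated with $\zeta\equiv0$ and horizon $s(t)$. Write $U=\tanh v$, so that $v_{xx}\ge0$ for $x\geq 0$ by (a), and $v_x\le1$ by \eqref{ux}. Then, for $x\ge0$,
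\[
U_{xx}+2UU_x=(1-U^2)v_{xx}+2UU_x(1-v_x)\ge0 .
\]
The difference $f=u-U$ vanishes at $t=P$ and at $x=0$, and it satisfies
\[
f_t+\tfrac12f_{xx}+\zeta uf_x+\zeta U_xf=-\tfrac\zeta2\,(U_{xx}+2UU_x)\le0 .
\]
Hence $f\ge0$. Since $s(0)=\bar t$, this is the claim. \qed

\section{Comparing the functions $\theta$ and $\gamma$}\label{appineq}

We prove Proposition \ref{ineq}. The Taylor series of $I$ gives $m^2/2\le I\le m^2\ln2$. Therefore $\theta\le I\le m^2$.

Next, $m\gamma(m)=\int_0^m\ee^{-1}(s)^2\,ds$, as one sees by differentiating. A square has smaller Gaussian measure than the centered disc of the same area, which gives P\'olya's inequality $\ee(y)^2\le1-e^{-2y^2/\pi}$ \cite{Polya}. Write $\ell=-\ln(1-m^2)$ and $r=\artanh m$, so that $I=mr-\ell/2$. Then
\[
\frac2\pi m^2\gamma(m)\ge-m\int_0^m\ln(1-s^2)\,ds=m^2\ell-2mr+2m^2=m^2\theta(m)+d(m).
\]
Since $m<1$, it remains only to show that $d$ is positive and increasing. We have $d(0)=0$ and
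\[
d'(m)=2m\ell-4Ir=4(m+r)\Big[\ln\cosh r-\frac{mr^2}{m+r}\Big].
\]
The bracket tends to $0$ as $r\to0$. With $m=\tanh r$, its derivative in $r$ is
\[
\frac{m^3-(1-m^2)r^3}{(m+r)^2}=\frac{\sinh^3r-r^3\cosh r}{(m+r)^2\cosh^3r}.
\]
This is positive by Lazarevi\'c's inequality $\sinh^3r>r^3\cosh r$ \cite{Laz}. Indeed, the derivative of $\sinh r\,(\cosh r)^{-1/3}$ is $\frac23(\cosh r)^{2/3}+\frac13(\cosh r)^{-4/3}$, which exceeds $1$ by the inequality of arithmetic and geometric means. \qed

\section{From the variational principle to the Gibbs measure}\label{appgibbs}

We prove Proposition \ref{gibbs}. The scheme of retaining finitely many patterns and making the others Gaussian is taken from \cite{Ali}; see also \cite{BD}. The replacement itself is the classical one of \cite{CH}.

Constants $C$ depend only on $\alpha$ and $\beta$. An event is {\em overwhelming} if its probability is at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on all the fixed parameters. Let $\Xi$ be the $N\times n$ matrix of patterns. We use two standard facts \cite{Versh}.
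\begin{itemize}
\item The moments of $\|\Xi\|/\sqrt N$ are bounded, and there is $K=K(\alpha)$ such that $\{\|\Xi\|^2\le KN\}$ is overwhelming. Note that $\sum_\mu m_\mu^2\le\|\Xi\|^2/N$ for every $\sigma$.
\item A convex $\lambda$-Lipschitz function of independent signs and standard Gaussians deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/(C\lambda^2)}$. This follows by applying Talagrand's inequality and Gaussian concentration in turn.
\end{itemize}

Fix $\eta\in(0,1)$. Let $\psi$ be smooth, even and convex, with $\psi(m)=m^2/2$ for $|m|\le\eta$, with $\psi''\le1$, and with $\psi''=0$ for $|m|\ge2\eta$. We may assume $|\psi'''|\le C/\eta$. Then $0\le\psi\le m^2/2$ and $|\psi'|\le\min(|m|,2\eta)$. For a set $\mathcal T$ of patterns and a vector $y\in\R^N$, define
\[
\Psi(y,\mathcal T)=\ln\sum_\sigma\exp\Big\{\beta N\sum_{\mu\in\mathcal T}\psi(m_\mu)+y\cdot\sigma\Big\}.
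\]
Let $\Psi^G$ be the same quantity with all the patterns in $\mathcal T$ Gaussian. Let $\ln Z^G(y,\mathcal T)$ be obtained from $\Psi^G$ by restoring $m^2/2$ in place of $\psi$.

{\em Step 1: universality.} We claim that, uniformly in $y$ and $\mathcal T$,
\begin{equation}\label{univ}
|\E\Psi-\E\Psi^G|\le C\eta N+C/\eta .
\end{equation}
Replace each Boolean entry $\xi$ by $\sqrt t\,\xi+\sqrt{1-t}\,G$, and call $\Xi_t$ the resulting matrix. For a uniform sign $\xi$ we have $|\E\,\xi f(\xi)-\E f'(\xi)|\le C\sup_{[-1,1]}|f''|$. With Gaussian integration by parts, this bounds $|\frac d{dt}\E\Psi|$ by $C\sum_{i,\mu}\E\sup|\partial^3_{i\mu}\Psi|$. Here the supremum is over the values in $[-1,1]$ of the Boolean part of the entry $(i,\mu)$.

The first three derivatives of the exponent with respect to this entry are $\beta\psi'\sigma_i$, $\beta\psi''/N$ and $\beta\psi'''\sigma_i/N^2$. Varying the entry as above changes $m_\mu$ by at most $2/N$, and the Gibbs weights by a bounded factor. Writing $\langle\cdot\rangle$ for the Gibbs average at $\Xi_t$, we get
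\[
\sup|\partial^3_{i\mu}\Psi|\le C\Big(\eta\langle m_\mu^2\rangle+\frac\eta N+\frac1{\eta N^2}\Big).
\]
Summing over $i$ and $\mu$, and using $\E\|\Xi_t\|^2\le CN$, proves \eqref{univ}.

{\em Step 2: concentration.} For fixed $y$, the event $|\Psi-\E\Psi|\le\eta N$ is overwhelming, uniformly in $y$ and $\mathcal T$. Indeed, $\Psi$ is convex in the entries, and its gradient has norm at most $\beta\|\Xi\|$. Let $\hat\Psi$ be the supremum of its tangent planes at the points of $\{\|\Xi\|^2\le KN\}$. Then $\hat\Psi$ is convex and $\beta\sqrt{KN}$-Lipschitz, so it concentrates. It equals $\Psi$ on that set. Everywhere we have $|\Psi-\hat\Psi|\le CN(1+\|\Xi\|^2)$, by comparing both with their common value at $\Xi=0$. So the two means differ by $o(1)$.

{\em Step 3: lower bound.} Let $h=\beta m$ with $m\in\cM$, and let $\mathcal T=\{2,\dots,n\}$. Since $\beta m_1^2/2\ge hm_1-h^2/(2\beta)$,
\[
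\ln Z_N\ge\Psi(h\xi^1,\mathcal T)-\frac{Nh^2}{2\beta}.
\]
By gauge invariance, the conditional law of the right side does not depend on $\xi^1$.

In the model $Z^G$, the change $\Xi\mapsto\Xi O$, with $O$ orthogonal, preserves the law of $\Xi$, its norm and the Gibbs measure, and it rotates the vector $(m_\mu)_{\mu\in\mathcal T}$. The direction of this vector is therefore uniform. Its length is at most $\sqrt K$ on an overwhelming event. So the expected Gibbs probability of $\{\max_{\mu\in\mathcal T}|m_\mu|>\eta\}$ tends to zero. It follows that $\ln Z^G-\Psi^G\le\ln2$ with probability tending to one. Since always $0\le\ln Z^G-\Psi^G\le\beta\|\Xi\|^2/2$, we get $\E\Psi^G=\E\ln Z^G+o(N)$.

Theorem \ref{input} and Steps 1 and 2 now show that, with overwhelming probability,
\begin{equation}\label{lower}
\ln Z_N\ge N(A-C\eta).
\end{equation}

{\em Step 4: upper bound.} Assume $\|\Xi\|^2\le KN$. For each $\sigma$, the set $\mathcal S=\{\mu:|m_\mu|>\eta\}$ has at most $K/\eta^2$ elements. Round $(m_\mu)_{\mu\in\mathcal S}$ toward zero on a grid of mesh $\eta^2/\sqrt K$. This gives a vector $\mm$ at Euclidean distance at most $\eta$, with $|\mm|^2\le K$. The configurations are thereby divided into polynomially many cells $(\mathcal S,\mm)$.

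Put $y=\beta\sum_{\mu\in\mathcal S}\mm_\mu\xi^\mu$. Its coordinates are i.i.d.\ copies of a variable $Y_\mm$, and they are independent of the patterns outside $\mathcal S$. Expanding $\sum_{\mu\in\mathcal S}m_\mu^2$ around $\mm$, we find that the partition function restricted to a cell satisfies
\[
\ln Z_N(\mathcal S,\mm)\le\Psi(y,\mathcal S^c)-\frac{\beta N}2|\mm|^2+\frac{\beta N}2\eta^2 .
\]
Condition on $y$, and apply Steps 1 and 2 together with $\Psi^G\le\ln Z^G$. With overwhelming probability,
\[
\Psi(y,\mathcal S^c)\le\E[\ln Z^G(y,\mathcal S^c)\mid y]+C\eta N .
\]
The conditional expectation is a convex $\beta\sqrt{KN}$-Lipschitz function of the patterns in $\mathcal S$, so it concentrates. Its mean is $NF(Y_\mm)+o(N)$, by Theorem \ref{input} and the comment following it. The error is uniform over the cells, because only finitely many laws $Y_\mm$ occur. A union bound shows that, with overwhelming probability, all cells satisfy
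\begin{equation}\label{upper}
\ln Z_N(\mathcal S,\mm)\le N\big(\mathcal V(\mm)+C\eta\big),\qquad \mathcal V(\mm):=F(Y_\mm)-\frac\beta2|\mm|^2 .
\end{equation}

{\em Step 5: only pure Boolean states are nearly optimal.} By Corollary \ref{cons} and Jensen's inequality, $F(Y)\le F(\|Y\|_2)$, as already shown in \cite{Ali}. The inequality is strict unless $|Y|$ is constant. To see this, take $P$ optimal for $Y$, take $\zeta$ optimal for the pair $(\|Y\|_2,P)$, and use strict concavity. Since $\|Y_\mm\|_2=\beta|\mm|$, we have $\mathcal V\le A$.

Consider any sequence of vectors $\mm$, of arbitrary finite lengths and with $|\mm|^2\le K$, along which $\mathcal V(\mm)\to A$. The variables $Y_\mm$ are uniformly sub-Gaussian. Along a subsequence they converge to some $Y$, in law and with all moments. Then $F(Y)-\|Y\|_2^2/(2\beta)=A$. Hence $\|Y\|_2/\beta\in\cM$ and $|Y|$ is constant, so that $\mathrm{Var}(Y_\mm^2)\to0$. With $\nu$ ranging over the Boolean coordinates,
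\[
\mathrm{Var}(Y_\mm^2)=2\beta^4\Big(|\mm|^4-\sum_\nu\mm_\nu^4\Big)\ge2\beta^4\Big(|\mm|^2-\max_\nu\mm_\nu^2\Big)^2 .
\]
So, for each $\delta>0$, there is $c_\delta>0$, independent of $\eta$, with the following property. If $\mathcal V(\mm)>A-c_\delta$, then $\mm$, extended by zeros, is within $\delta/2$ in every coordinate of a vector $\pm m\,e_\nu$ with $m\in\cM$ and $\nu\le k$.

{\em Conclusion.} By \eqref{lower}, \eqref{upper} and $\mathcal V\le A$, the event $|N^{-1}\ln Z_N-A|\le C\eta$ is overwhelming. Since $0\le\ln Z_N\le N\ln2+\beta\|\Xi\|^2/2$ and $\eta$ is arbitrary, $A_N\to A$.

Given $\delta$, take $\eta\le\delta/2$. A cell that contains a configuration outside $\Omega_\delta$ must then have $\mathcal V(\mm)\le A-c_\delta$. Choose $\eta$ also small enough that the errors in \eqref{lower} and \eqref{upper} add up to less than $c_\delta/2$. With overwhelming probability, the total Gibbs weight of these polynomially many cells is at most $e^{-c_\delta N/4}$. \qed

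\begin{thebibliography}{99}

\bibitem{Hopfield} J.J. Hopfield, {\em Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA {\bf 79}, 2554 (1982).

\bibitem{BBSC} A. Barra, A. Bernacchia, E. Santucci, P. Contucci, {\em On the equivalence of Hopfield networks and Boltzmann machines}, Neural Networks {\bf 34}, 1 (2012).

\bibitem{ABLT} E. Agliari, A. Barra, C. Longo, D. Tantari, {\em Neural Networks retrieving Boolean patterns in a sea of Gaussian ones}, arXiv:1703.05210 (2017).

\bibitem{AGS} D.J. Amit, H. Gutfreund, H. Sompolinsky, {\em Statistical mechanics of neural networks near saturation}, Ann. Phys. {\bf 173}, 30 (1987).

\bibitem{BGP} A. Bovier, V. Gayrard, P. Picco, {\em Gibbs states of the Hopfield model with extensively many patterns}, J. Stat. Phys. {\bf 79}, 395 (1995).

\bibitem{BG} A. Bovier, V. Gayrard, {\em The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution}, Probab. Theory Relat. Fields {\bf 107}, 61 (1997).

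\bibitem{Tala} M. Talagrand, {\em Rigorous results for the Hopfield model with many patterns}, Probab. Theory Relat. Fields {\bf 110}, 177 (1998).

\bibitem{BD} A. Barra, F. Durante, {\em Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938 (2026).

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, {\em The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618 (2026).

\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, {\em Free energy of the Hopfield model}, arXiv:2611.03306 (2026).

\bibitem{AF} A. Alessandrelli, A. Fachechi, {\em Towards equilibrium physics of the Hopfield model: preliminary results on the numerical solution of the Parisi formula}, arXiv:2612.23419 (2026).

\bibitem{AC1} A. Auffinger, W.-K. Chen, {\em The Parisi formula has a unique minimizer}, Commun. Math. Phys. {\bf 335}, 1429 (2015).

\bibitem{AC2} A. Auffinger, W.-K. Chen, {\em On properties of Parisi measures}, Probab. Theory Relat. Fields {\bf 161}, 817 (2015).

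\bibitem{JT1} A. Jagannath, I. Tobasco, {\em A dynamic programming approach to the Parisi functional}, Proc. Amer. Math. Soc. {\bf 144}, 3135 (2016).

\bibitem{JT2} A. Jagannath, I. Tobasco, {\em Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Relat. Fields {\bf 167}, 615 (2017).

\bibitem{Danskin} J.M. Danskin, {\em The Theory of Max-Min and its Application to Weapons Allocation Problems}, Springer (1967).

\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e, {\em Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. {\bf 33}, 1643 (2005).

\bibitem{Panchenko} D. Panchenko, {\em A question about the Parisi functional}, Electron. Commun. Probab. {\bf 10}, 155 (2005).

\bibitem{vZ} W.R. van Zwet, {\em Convex Transformations of Random Variables}, Mathematisch Centrum, Amsterdam (1964).

\bibitem{Polya} G. P\'olya, {\em Remarks on computing the probability integral in one and two dimensions}, Proc. Berkeley Symp. Math. Statist. Probab., 63 (1949).

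\bibitem{Laz} I. Lazarevi\'c, {\em Neke nejednakosti sa hiperboli\v{c}kim funkcijama}, Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz. {\bf 170}, 41 (1966).

\bibitem{CH} P. Carmona, Y. Hu, {\em Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 42}, 215 (2006).

\bibitem{Versh} R. Vershynin, {\em High-Dimensional Probability}, Cambridge University Press (2018).

\end{thebibliography}

\end{document}
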